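# Why Depth Matters: A Threshold for Link Prediction by Message Passing in Scale-Free Hyperbolic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network that scores a pair of nodes from two separately computed embeddings often predicts links worse than a weighted count of common neighbors. We determine how much depth closes this gap in sparse hyperbolic random graphs with $N$ nodes and degree exponent $2<\beta<3$, when a constant fraction of the edges is hidden at random. Without node features, the best expected average precision at depth $t\ge4$ is $(\log N)^{-\Theta((\beta-2)^t)}$, up to constant factors. Precision bounded away from zero therefore becomes possible at depth
$$\frac{\log\log\log N}{|\log(\beta-2)|}+O(1).$$
The impossibility result covers every encoder that reads a $t$-hop neighborhood, while the matching construction uses ordinary message passing. We also find the corresponding law when each node carries up to $\log N$ random bits. If the average degree is a large constant, a bounded number of further layers matches every local similarity index up to a small error. If, in addition, connections are deterministic, the attainable precision rises from nearly 0 to nearly 1 within a bounded number of layers.

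## 1 Introduction

Link prediction asks which unconnected pairs of an observed network are missing edges. The classical tools are similarity indices such as Common Neighbors and Resource Allocation (RA), which weights each common neighbor by the inverse of its degree (Zhou et al., 2009). Shi and Meyer (2026) examined these indices in hyperbolic random graphs and argued that the latent geometry accounts for the success of degree weighting.

They also recall an awkward empirical fact: such indices can be far more accurate than graph autoencoders and message-passing networks (Zhang et al., 2021). These networks embed each node and score a pair from the two embeddings. The usual explanation is that nodes with isomorphic neighborhoods receive the same embedding, however far apart they are. But scale-free networks are very irregular, and their nodes might become distinguishable after only a few layers. This leaves two questions:

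*Is the advantage of the heuristics permanent on realistic graphs? If not, how many layers does it take to remove it?*

Hyperbolic random graphs (Krioukov et al., 2010) are a natural setting for these questions, since they are sparse, clustered and scale-free. The answer comes from comparing two quantities. An embedding needs about $\log N$ bits to select a few partners among $N$ nodes. The neighborhood from which those bits must come grows doubly exponentially with its radius. We show that message passing extracts enough information almost as soon as the neighborhood is large enough to hold it.

### 1.1 Main Contribution and Organization

Our results concern constant average degree, degree exponent $2<\beta<3$, temperature below one, and independent deletion of edges with a fixed probability.

- **The precision at every depth.** We bound the average precision of all depth-$t$ node encoders with $b\le\log N$ feature bits per node (Theorem 4.2). For $t\ge4$ and random features, message passing matches this bound up to a constant factor and a constant in the exponent (Theorem 5.3). This locates the depth threshold up to an additive constant.
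- **What does not help.** More expressive node encoders, and features of at most $(\log N)^{1-\varepsilon}$ bits, lower the threshold by only a bounded number of layers.
- **Catching up with the heuristics.** RA has precision bounded away from zero, so it beats every encoder far below the threshold (Proposition 6.1). Just above the threshold, message passing matches every local index, with an error that decays faster than any power of the average degree (Theorem 6.2).
- **A transition from 0 to 1.** For deterministic connections and large average degree, the whole range of precision is crossed in a bounded number of layers (Corollary 6.3).

**Organization.** Section 3 defines the model and the predictors. Sections 4 and 5 treat shallow and deep encoders. Section 6 compares them with similarity indices. Proofs are in the appendices.

## 2 Related Work

Sarkar et al. (2011) analyzed link prediction heuristics in Euclidean latent spaces, and Shi and Meyer (2026) took up this program in hyperbolic space. Kitsak et al. (2020) studied the precision attainable from known or inferred hyperbolic coordinates. Papadopoulos et al. (2015) inferred angles from common neighbors, an idea that we use in Appendix G.

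Message passing has the distinguishing power of color refinement (Xu et al., 2019; Morris et al., 2019). Srinivasan and Ribeiro (2020) and Zhang et al. (2021) showed that structural node representations cannot in general represent links. Zhang et al. also count neighborhoods to show that shallow networks confuse many links when all degrees are at most a small power of $\log N$. Our impossibility result starts from the same pigeonhole idea. Hibshman and Weninger (2023) computed limits on precision from the symmetries of given graphs.

Known remedies include labeling the target pair (Zhang and Chen, 2018) and supplying random features (Sato et al., 2021; Abboud et al., 2021). Dong et al. (2024) use random features to estimate common neighbors. Chung et al. (2024) give guarantees for link prediction in graphon models, and Baranwal (2026) studies the value of depth for node classification in sparse block models. We know of no earlier result that locates the depth needed for link prediction in a sparse geometric model.

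Two of our tools have well-known antecedents. Identifying a node by the degrees of its neighbors comes from random graph isomorphism (Babai et al., 1980; Czajka and Pandurangan, 2008); see Anastos et al. (2025) for randomly perturbed graphs. Doubly exponential growth toward the hubs is standard in the study of distances (Chung and Lu, 2002; Abdullah et al., 2017), and our upper bound on this growth uses the truncated path count of Dereich et al. (2012). We prove the versions we need.

## 3 Preliminaries

### 3.1 Hyperbolic Random Graphs

Fix $\alpha\in(1/2,1)$ and $\nu>0$, and let $R=2\log(N/\nu)$. Place $N$ independent nodes in the hyperbolic disk of radius $R$, with uniform angles and radial density $\alpha\sinh(\alpha r)/(\cosh(\alpha R)-1)$.

In the *threshold model*, two nodes are adjacent when their distance $d_{ij}$ is at most $R$. At temperature $T\in(0,1)$, they are adjacent independently with probability $(1+e^{(d_{ij}-R)/(2T)})^{-1}$. The average degree is proportional to $\nu$, and the degree exponent is $\beta=2\alpha+1$. We write
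$$\sigma=2\alpha-1=\beta-2\in(0,1).$$

Except in Corollary 6.3, we use only the following properties. Nodes have independent uniform positions $x_i$ on a torus $(\mathbb R/\mathbb Z)^d$, and i.i.d. weights $w_i\ge1$ independent of the positions. Given these coordinates, edges are independent with probabilities $p(x_i-x_j;w_i,w_j)$. There are constants $c,C$, independent of $\nu$, such that for large $N$:

- **(W)** $\mathbb P(w\ge y)\le Cy^{-2\alpha}$ for $y\ge1$, and $\mathbb P(y\le w\le2y)\ge cy^{-2\alpha}$ for $1\le y\le N^{1/4}$.
- **(U)** $\int p(x;w,w')\,dx\le C\nu ww'/N$.
- **(L)** $p(x;w,w')\ge c$ whenever $\|x\|^d\le c\nu ww'/N$ and $w,w'\le2N^{1/4}$.

Appendix A checks them for $w_i=e^{(R-r_i)/2}$ and $d=1$. They also hold for geometric inhomogeneous random graphs with Pareto weights in any dimension (Bringmann et al., 2019). We put $\kappa_v=\nu w_v$, which is the order of the expected degree of $v$.

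### 3.2 Average Precision

Let $G$ be the random graph. Delete each edge independently with a fixed probability $q\in(0,1)$, and call the observed graph $H$. Write $g_v$ and $k_v$ for the degrees of $v$ in $G$ and $H$. Write $B_t^G(v)$ and $B_t^H(v)$ for its balls of radius $t$.

The *candidates* are the non-adjacent pairs of $H$. The *missing links* form the set $M=E(G)\setminus E(H)$, and $m=|M|$. The average precision of a score $S$ is
$$\mathrm{AP}(S)=\frac1m\sum_{e\in M}\frac{\#\{f\in M:S(f)\ge S(e)\}}{\#\{\text{candidates }f:S(f)\ge S(e)\}},$$
with $\mathrm{AP}=0$ if $m=0$. If some score threshold selects $P$ candidates, of which $Y$ are missing links, then listing those links by decreasing score gives
$$\mathrm{AP}(S)\ge \frac{Y^2}{2mP}.\tag{1}$$

### 3.3 Encoders and Indices

Each node has a feature in $\{0,1\}^b$, where $0\le b\le\log N$. The case $b=0$ is a graph without features.

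A **node encoder of depth $t$** gives each node $v$ an embedding that depends only on the isomorphism class of the subgraph of $H$ induced by $B_t^H(v)$, with its root and features. A **decoder** is a symmetric function of two embeddings, with values in $[-\infty,\infty)$, which serves as the score.

A **message-passing network** starts from the features and updates each state by
$$h_v^{(j+1)}=F_j\big(h_v^{(j)},\{\!\{h_z^{(j)}:z\sim v\}\!\}\big),$$
where the braces denote a multiset and adjacency is in $H$. With $t$ layers it is a node encoder of depth $t$. In our constructions, the maps $F_j$ and the decoder may depend on $N$ and the parameters, but not on the graph.

An **$l$-local index** is a real function of the isomorphism class of the subgraph induced by $B_l^H(i)\cup B_l^H(j)$, with $\{i,j\}$ marked and every node annotated with its degree in $H$. Examples are Common Neighbors, Adamic–Adar, RA, the weighted path counts and localized Katz indices of Shi and Meyer, and classifiers on enclosing subgraphs.

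Finally, define
$$\lambda=20+\frac{\log N}{b+1},\qquad t_*=\frac{\log\log\lambda}{\log(1/\sigma)}.$$
Then $\sigma^t\log\lambda=\sigma^{t-t_*}$. For $b=0$ we have $t_*=\log\log\log N/|\log(\beta-2)|+o(1)$.

**Constants.** The positive constants $c,C$ may change from line to line and never depend on $N,t,b$. They may depend on $q$, on the fixed model parameters, and on a lower bound for $\nu$. In Theorems 4.2 and 5.3 and Proposition 6.1, they may depend on $\nu$ itself. We take $N$ sufficiently large in terms of all these parameters, including $\nu$.

## 4 Shallow Encoders

Nodes whose neighborhoods look alike are interchangeable to a decoder. If both ends of a missing link have $N^{2/3}$ look-alikes, the link is tied with about $N^{4/3}$ other pairs, although the graph has only about $N$ edges. Small neighborhoods come in few types, so most nodes with small neighborhoods have this many look-alikes. It remains to control how fast neighborhoods grow.

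**Lemma 4.1.** For every node $v$, every $t\ge0$ and every $D\ge1$,
$$\mathbb P\big(|B_t^G(v)|>D\big)\le C\nu D^{-c\sigma^t}.$$

**Theorem 4.2.** For every $t\ge0$, every assignment of $b$-bit features, every node encoder of depth $t$ and every decoder,
$$\mathbb E\,\mathrm{AP}\le C\exp\big(-c\,\sigma^{t-t_*}\big).$$
This holds even if the features, encoder and decoder are chosen with knowledge of $G$ and $H$.

Both proofs are in Appendix B. In particular, the precision vanishes when $t_*-t\to\infty$. If $b\le(\log N)^{1-\varepsilon}$, then $\log\lambda\ge(\varepsilon-o(1))\log\log N$, so the features change $t_*$ by only a constant.

The hubs are what make $t_*$ so small. For $\beta>3$, the same proof shows that featureless encoders need depth $\Omega(\log\log N)$.

## 5 Deep Encoders

A large neighborhood need not give a distinctive embedding, because message passing sees only multisets. We now show that the deletion of edges supplies enough asymmetry.

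### 5.1 Hubs Label Themselves

The *signature* $\chi(v)$ is the multiset of the $H$-degrees of the $H$-neighbors of $v$. Two layers compute it. The next lemma assumes no model.

**Lemma 5.1.** Let $G$ be any fixed graph, and suppose that $u$ has at least $s$ neighbors of degree at least $s^2$ in $G$. Then for every $v\ne u$,
$$\mathbb P\big(\chi(u)=\chi(v)\big)\le Ce^{-cs},$$
where the probability is over the deletions and $c,C$ depend only on $q$.

The proof is in Appendix C. Thus a node with a rich neighborhood of polylogarithmic size has a signature that is unique in the whole graph. A smaller node need only be unique among the neighbors of a node that has already been identified.

### 5.2 Passing the Labels Down

From now on the features are independent, uniform, and independent of the graph. Set
$$s=\lceil\lambda^4\rceil,\qquad \kappa_{\max}=(\log N)^{70/\sigma},\qquad \Delta=\kappa_{\max}^2.$$
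Call $v$ *low* if $k_v\le\Delta$. We assign *levels* and *addresses* to some of the low nodes of $H$.

**Level 0.** A *landmark* is a low node $v$ with at least $s$ low neighbors of degree at least $s^2$. If $b>\sqrt{\log N}$, it must also pass a *feature test*: no low neighbor of $v$ has another neighbor with the same feature as $v$. The address of a landmark consists of its signature, its feature, and the multiset of features of its low neighbors.

**Level $r+1$.** A low node $v$ without a level receives level $r+1$ if it has a neighbor $z$ of level at most $r$ such that no other neighbor of $z$ has signature $\chi(v)$. Its address is the pair formed by the address of $z$ and $\chi(v)$. If several $z$ qualify, we use the lexicographically smallest address.

This is a message-passing procedure. Landmarks know their addresses after two layers. After three layers, each low node holds the signatures of its low neighbors; its other neighbors cannot share a signature with a low node. Addresses of level $r$ are therefore known after $r+3$ layers. Nodes that are not low keep only their degree, so for $r\le\log N$ all states have $(\log N)^{O(1)}$ bits.

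**Proposition 5.2.**

1. With probability at least $1-1/N$, all addresses are distinct.
2. There is a constant $K_0$ with the following property. Put $\Lambda=\max(K_0,s^8)$, and suppose that $K\ge K_0$ and $2\sigma^r\log\Lambda\le\log K$. Let $F$ be the set of nodes with $K\le\kappa_v\le\kappa_{\max}$ that either receive no level at most $r$ or have $g_v>\kappa_v^2$. Then
$$\mathbb E\sum_{v\in F}(1+g_v)^2\le Ne^{-c\log^2K}.$$

The proof is in Appendix D. A node of expected degree $\kappa$ usually has a neighbor of expected degree nearly $\kappa^{1/\sigma}$. Its signature distinguishes it from all polynomially many other neighbors of that node. Labels therefore descend at the same doubly exponential rate that appears in Lemma 4.1.

### 5.3 The Matching Bound

**Theorem 5.3.** For every $t\ge4$ and $0\le b\le\log N$, with independent uniform features, there are a $t$-layer message-passing network with $(\log N)^{O(1)}$-bit states and a decoder such that
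$$\mathbb E\,\mathrm{AP}\ge c\exp\big(-C\,\sigma^{t-t_*}\big).$$

The proof is in Appendix E. Together, Theorems 4.2 and 5.3 show that the optimal expected precision is $\lambda^{-\Theta(\sigma^t)}$, up to constant factors. Along any sequence with $t\ge4$, it tends to zero if and only if $t_*-t\to\infty$. This is true both for message passing and for the class of all node encoders.

## 6 Applications

### 6.1 Comparison with Similarity Indices

**Proposition 6.1.** The index $\mathrm{RA}(i,j)=\sum_{z\sim i,\,z\sim j}1/k_z$ satisfies $\mathbb E\,\mathrm{AP}(\mathrm{RA})\ge c$.

The proof is in Appendix E. Consequently, RA outperforms every featureless encoder of fixed depth by a factor that grows as a power of $\log N$. Above the threshold, this advantage nearly disappears.

**Theorem 6.2.** Fix $l\ge1$. There are $\nu_1,c,C$, independent of $\nu$, such that the following holds for each fixed $\nu\ge\nu_1$ and independent uniform features of $0\le b\le\log N$ bits. One message-passing network, with at most $t_*+C$ layers and $(\log N)^{O(1)}$-bit states, admits for every $l$-local index $S$ a decoder with
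$$\mathbb E\,\mathrm{AP}\ge\mathbb E\,\mathrm{AP}(S)-e^{-c\log^2\nu}-o(1).$$

The proof is in Appendix F. It shows that the embeddings of most nodes describe their neighborhoods in a common system of addresses, from which the decoder evaluates $S$ exactly.

### 6.2 Deterministic Connections

**Corollary 6.3.** Consider the threshold model without features, and fix $\varepsilon>0$. For every sufficiently large fixed $\nu$, there is $t_1$ such that for all large $N$:

1. every node encoder of depth at most $t_*-t_1$, with any decoder, has $\mathbb E\,\mathrm{AP}\le\varepsilon$;
2. some message-passing network of depth at most $t_*+t_1$, with a suitable decoder, has $\mathbb E\,\mathrm{AP}\ge1-\varepsilon$.

The proof is in Appendix G.

## 7 Conclusion

In sparse hyperbolic graphs with $2<\beta<3$, featureless node embeddings are provably worse than degree-weighted counting at every fixed depth. Triple-logarithmic depth gives them non-vanishing precision, and at large average degree it lets them match all local indices up to a small error. The limiting resource is the radius of the neighborhood that is read.

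These results concern what a network can represent. Our networks are constructed explicitly, and we do not show that training finds them. We also do not determine the additive constant in the threshold, which matters at practical sizes because $t_*$ grows so slowly. The exact loss of node encoders relative to local indices at small average degree remains open.

## Appendix A. Basic Estimates

**The hyperbolic model satisfies (W), (U) and (L).** Take $x_i=\theta_i/(2\pi)$ and $w_i=e^{(R-r_i)/2}$. For $1\le y\le e^{R/2}$,
$$\mathbb P(w\ge y)=\frac{\sinh^2(\alpha R/2-\alpha\log y)}{\sinh^2(\alpha R/2)}\le y^{-2\alpha}.$$
The two sides are asymptotically equal, uniformly for $y\le2N^{1/4}$. This gives (W).

For two nodes at angle $\Delta\theta$, put $\xi=N\Delta\theta/(2\nu)$. The law of cosines reads
$$\cosh d_{ij}=\cosh(r_i-r_j)+2\sinh r_i\sinh r_j\sin^2(\Delta\theta/2).$$
If $r_i,r_j\ge1$, it gives $e^{(d_{ij}-R)/2}\ge c\xi/(w_iw_j)$. Hence $p\le\min\{1,(Cw_iw_j/\xi)^{1/T}\}$, and in the threshold model $p=0$ for $\xi>Cw_iw_j$. Integration gives (U). If $r_i<1$, then $\nu w_i/N>e^{-1/2}$ and (U) is trivial.

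Uniformly for weights at most $2N^{1/4}$, the same identity gives
$$d_{ij}\le R\iff \xi\le(1+o(1))\,w_iw_j.\tag{2}$$
This implies (L).

**Lemma A.1.**

- (a) Given the weights, a fixed path $v_0\cdots v_j$ is present in $G$ with probability at most $\prod_{i=1}^j C\nu w_{v_{i-1}}w_{v_i}/N$.
- (b) Given the coordinates of $v$, its degree $g_v$ is binomial with mean at most $C\kappa_v$. If also $w_v\le2N^{1/4}$ and $\nu\le y\le\nu N^{1/4}$, the number of its $H$-neighbors $z$ with $\kappa_z\in[y,2y]$ is binomial with mean at least $c\kappa_v(y/\nu)^{-\sigma}$.
- (c) Every random set $X$ of nodes satisfies $\mathbb E\sum_{v\in X}g_v\le C\nu N(\mathbb E|X|/N)^c$.
- (d) With probability at least $1-e^{-cN}$, we have $m\ge c\nu N$.

*Proof.* The position differences along a path are independent and uniform, so (U) gives (a). Part (b) follows by integrating (U) and (L) against the weight distribution.

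For (c), fix $1<\rho<\min(2,2\alpha)$. By (b) and (W), $\mathbb E g_v^\rho\le C\nu^\rho$. Apply Hölder's inequality to a uniformly chosen node.

For (d), divide the torus into cubes of volume comparable to $\nu/N$, small enough for (L) to apply within each cube. Consider the nodes of weight at most 2. With probability $1-e^{-cN}$, at least $c\nu N$ pairs of them share a cube. For large $\nu$, this follows from Chernoff's bound for the number of these nodes, and convexity. For bounded $\nu$, apply the bounded differences inequality to the number of cubes containing two or more of them. Given the coordinates, these pairs are missing links independently, each with probability at least $cq$. Chernoff's bound finishes the proof. ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** By (W), for $L\ge1$,
$$\mathbb E[w^2\mathbf 1_{w\le L}]\le CL^{1-\sigma},\qquad \mathbb E[w\mathbf 1_{w>L}]\le CL^{-\sigma}.$$
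Let $0<\epsilon\le1/(2+\nu)$. With a large constant $C_1$, define $a_0=L_0=1/\epsilon$ and
$$L_j=(2^ja_{j-1}/\epsilon)^{1/\sigma},\qquad a_j=C_1\nu a_{j-1}L_j^{1-\sigma}.$$
Call a path $v=v_0,\dots,v_j$ *admissible* if $w_{v_i}\le L_i$ for all $i\le j$.

By Lemma A.1(a) and the independence of the weights, the expected sum of $w_{v_j}$ over admissible paths of length $j$ is at most
$$L_0\prod_{i=1}^j C_1\nu L_i^{1-\sigma}=a_j.$$
Similarly, the expected number of paths that first become inadmissible at step $j\ge1$ is at most $C\nu a_{j-1}L_j^{-\sigma}=C\nu\epsilon2^{-j}$. Also $\mathbb P(w_v>L_0)\le C\epsilon$. Therefore all paths from $v$ are admissible, except with probability $C\nu\epsilon$.

The recursion gives
$$\log a_j\le\sigma^{-1}\log a_{j-1}+C\big(j+\log(1/\epsilon)\big).$$
Multiplying by $\sigma^j$ and summing yields $\sigma^j\log a_j\le C\log(1/\epsilon)$. Since weights are at least 1, the expected number of admissible paths of length at most $t$ is at most $\epsilon^{-C_2\sigma^{-t}}$. Markov's inequality now gives
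$$\mathbb P\big(|B_t^G(v)|>\epsilon^{-(C_2+1)\sigma^{-t}}\big)\le C\nu\epsilon.$$
Take $\epsilon=D^{-\sigma^t/(C_2+1)}$. If this exceeds $1/(2+\nu)$, the lemma is trivial. ∎

**Proof of Theorem 4.2.** We may assume $t\ge1$. We may also assume that $\lambda$ exceeds a large constant, since otherwise the bound is trivial. In particular, $\lambda\le2\log N/(b+1)$.

Put $D=\lambda^{1/3}$. There are at most $D\,2^{D^2+bD}$ rooted graphs with features on at most $D$ nodes. We have $D^2\le(2\log N)^{2/3}$ and $bD\le2\lambda^{-2/3}\log N$, so this number is at most $N^{1/6}$.

Let $X=\{v:|B_t^G(v)|>D\}$. Group all nodes by the isomorphism class of their featured $t$-ball in $H$. Call a node outside $X$ *rare* if its group has fewer than $N^{2/3}$ members. There are at most $N^{5/6}$ rare nodes, and they are incident to at most $DN^{5/6}$ edges of $G$.

Consider a missing link with neither end rare or in $X$. At least $N^{4/3}/3$ pairs of nodes receive the same score as this link. By Markov's inequality, $|E(G)|\le N^{7/6}$ except with probability $O(N^{-1/6})$. On that event, the precision term of the link is at most
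$$\frac{N^{7/6}}{N^{4/3}/3-N^{7/6}}=O(N^{-1/6}).$$
Bound all other precision terms by 1. Lemma A.1(c,d) gives
$$\mathbb E\,\mathrm{AP}\le C(\mathbb E|X|/N)^c+O(N^{-1/7}).\tag{3}$$
By Lemma 4.1, $\mathbb E|X|/N\le C\lambda^{-c\sigma^t}$. This proves the theorem. The argument used only that embeddings are constant on groups. ∎

For $\alpha>1$, Lemma A.1(a,c,d) and (3) remain valid, and $\mathbb Ew^2$ is bounded. Part (a) then gives $\mathbb E|B_t^G(v)|\le C^{t+1}$, so $\mathbb E|X|/N\le C^{t+1}/D$. Hence the precision vanishes when $b=0$ and $t\le c\log\log N$, as claimed in Section 4.

## Appendix C. Proof of Lemma 5.1

We may assume that $s$ is a large integer. Choose a set $A$ of $s-1$ neighbors of $u$ in $G$, all different from $v$ and all of degree at least $s^2$. For $z\in A$, let $d(z)$ be its degree in $H-u$.

**Many different degrees occur.** Each $z\in A$ has at least $s^2/2$ edges of $G$ to nodes outside $A\cup\{u\}$. These edge sets are disjoint for different $z$. Conditionally on the deletions inside $A$, the $d(z)$ are therefore independent shifted binomials, with atoms of size at most $C_1/s$.

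Reveal them one at a time. While fewer than $s/(2C_1)$ values have appeared, the next value is new with probability at least $1/2$. By Chernoff's bound, at least $c_1s$ different values occur, except with probability $e^{-cs}$.

**Each value gives an independent constraint.** Let $\eta_z$ indicate that the edge $uz$ is retained, for $z\in A$. Condition on the fate of every other edge. This fixes all the $d(z)$, and we assume that they take at least $c_1s$ values.

Let $\chi'(u)$ and $\chi'(v)$ be the signatures with the entries due to the edge $uv$ omitted, if that edge is present. If $\chi(u)=\chi(v)$, then $k_u=k_v$, and so $\chi'(u)=\chi'(v)$.

View these multisets as measures on the integers. Switching $\eta_z$ from 0 to 1 adds a unit mass at $d(z)+1$ to $\chi'(u)$. If $z$ is adjacent to $v$ in $H$, the switch also moves a unit mass of $\chi'(v)$ from $d(z)$ to $d(z)+1$. Nothing else changes. Thus
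$$\chi'(u)-\chi'(v)=\mu_0+\sum_{z\in A}\eta_z\,\delta_{j(z)},$$
where $\mu_0$ and $j(z)\in\{d(z),d(z)+1\}$ are fixed by the conditioning.

The $j(z)$ take at least $c_1s/2$ values. Select one $z$ for each value, and condition on the remaining indicators. The difference can vanish for at most one assignment of the selected indicators. This has probability at most $\max(q,1-q)^{c_1s/2}$. ∎

## Appendix D. Proof of Proposition 5.2

**Part 1.** By induction on the level, it suffices to show that landmarks have distinct addresses.

Suppose $b\le\sqrt{\log N}$. Then $s\ge(\log N)^2/16$, and every landmark satisfies the hypothesis of Lemma 5.1 in $G$. Condition on $G$ and take a union bound over all pairs whose first node satisfies that hypothesis. The probability of a collision is at most $CN^2e^{-cs}\le1/N$.

Suppose $b>\sqrt{\log N}$. Two landmarks with the same address have the same feature, so the feature test implies that their sets of low neighbors are disjoint. Given $H$, two disjoint sets of $k\in[s,\Delta]$ nodes have equal feature multisets with probability at most
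$$k!\,2^{-bk}\le(\Delta2^{-b})^k\le2^{-bs/2}\le N^{-3}.$$
Here we used $\Delta\le2^{b/2}$ and $s\ge20\lambda\ge10(\log N)/b$. A union bound completes Part 1.

**Part 2.** Define
$$y(\kappa)=(\kappa/\log^2\kappa)^{1/\sigma},\qquad \zeta=(1/\sigma-1)/2.$$
Take $K_0$ large enough that $y$ is increasing and $y(\kappa)\ge\kappa^{1+\zeta}$ for $\kappa\ge K_0$. For large $N$ we have $\Lambda\le(\log N)^{33}$, so both $2y(\Lambda)$ and $2\Lambda^2$ are at most $\kappa_{\max}$.

A node $v$ with $\kappa=\kappa_v\in[K_0,\kappa_{\max}]$ is *good* if the following hold, and *bad* otherwise.

1. $g_v\le\kappa^2$.
2. It has at least $\kappa^{1/8}$ neighbors in $H$ whose $H$-degrees lie in $[\kappa^{1/4},\Delta]$.
3. If $\kappa<\Lambda$, it has an $H$-neighbor $z$ with $\kappa_z\in[y(\kappa),2y(\kappa)]$ such that no other $H$-neighbor of $z$ has signature $\chi(v)$.
4. If $b>\sqrt{\log N}$, it passes the feature test.

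**Bad nodes are rare.** We claim that, given the coordinates of $v$,
$$\mathbb P(v\text{ is bad})\le e^{-c\log^2\kappa}.\tag{4}$$

Condition 1 follows from Lemma A.1(b) and Chernoff's bound.

For condition 2, put $y_0=\max(\nu,\sqrt\kappa)$. The number of $H$-neighbors $z$ with $\kappa_z\in[y_0,2y_0]$ is binomial with mean at least $c\sqrt\kappa$. Given the coordinates of $v$ and $z$ and the edge between them, the number of other $H$-neighbors of $z$ is binomial with mean between $c\kappa_z$ and $C\kappa_z$. Thus the expected number of such neighbors with degree outside $[\kappa^{1/4},\Delta]$ is at most $C\kappa e^{-c\sqrt\kappa}$. Condition 2 fails with probability at most $e^{-c\sqrt\kappa}$.

For condition 3, the number of $H$-neighbors with $\kappa_z\in[y(\kappa),2y(\kappa)]$ is binomial with mean at least $c\kappa\,y(\kappa)^{-\sigma}=c\log^2\kappa$. It is zero with probability at most $e^{-c\log^2\kappa}$.

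The expected number of paths $vzv'$ in $G$ with $\kappa_z\le2y(\kappa)$ is at most $C\kappa^{1+1/\sigma}$. Condition 2 implies that $v$ satisfies the hypothesis of Lemma 5.1 in $G$, with parameter $\lfloor\kappa^{1/8}\rfloor$. Condition on $G$ and the coordinates, and apply that lemma whenever its hypothesis holds. The probability that condition 2 holds and some such $v'$ has signature $\chi(v)$ is at most
$$C\kappa^{1+1/\sigma}e^{-c\kappa^{1/8}}.$$

Finally, a low node fails the feature test with probability at most $\Delta^22^{-b}$. This is at most $e^{-\log^2\kappa}$ when $b>\sqrt{\log N}$ and $\kappa\le\kappa_{\max}$. Enlarging $K_0$ proves (4).

**Good chains are short.** Give each good node with $\kappa_v<\Lambda$ a *parent* as in condition 3. Every good node is low, and a good node with $\kappa_v\ge\Lambda$ is a landmark.

Along a chain of parents $v_0,v_1,\dots$, put $u_j=\log\kappa_{v_j}$. Then
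$$u_{j+1}\ge\sigma^{-1}u_j\Big(1-\frac{2\log u_j}{u_j}\Big),\qquad u_j\ge(1+\zeta)^j\log K_0.$$
For large $K_0$, the product of the factors in parentheses is at least $1/2$. Hence $u_j\ge\sigma^{-j}u_0/2$.

If $\kappa_{v_0}\ge K$, the chain therefore meets a bad node or a landmark within $r$ steps. If all its nodes are good, induction down the chain gives $v_0$ a level at most $r$. Consequently, every node of $F$ is bad or descends from a bad node $z$ with $\kappa_z\ge K$.

**Bad nodes have few descendants.** A bad node $z$ has at most $g_z$ children. A descendant $j$ generations below it is good, and so has $G$-degree at most $\kappa_z^{2(1+\zeta)^{-j}}$. Every generation thus has at most $g_z\kappa_z^{2/\zeta}$ members, and there are at most $\kappa_z$ generations. It follows that
$$\sum_{v\in F}(1+g_v)^2\le\sum_{z\text{ bad},\ \kappa_z\ge K}(1+g_z)^2\kappa_z^{C}.$$
Given the coordinates of $z$, we have $\mathbb E(1+g_z)^4\le C\kappa_z^4$. By Cauchy–Schwarz and (4), the expectation of the right side is at most
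$$N\sup_{\kappa\ge K}\kappa^Ce^{-c\log^2\kappa}\le Ne^{-c'\log^2K},$$
provided $K_0$ is large. ∎

## Appendix E. Proofs of Theorem 5.3 and Proposition 6.1

**Proof of Theorem 5.3.** Extra layers may be idle, so assume $t\le\log N$. Put $r=t-4$ and
$$K=\max\big(K_1,\Lambda^{2\sigma^r}\big),$$
where $K_1\ge\max(K_0,\nu)$ is a large constant. Then $2K\le\kappa_{\max}$, and Proposition 5.2 applies.

Use $r+3$ layers to assign levels up to $r$. In the last layer, each low node records the addresses of its addressed neighbors of degree at most $4K^2$. Other nodes record nothing. The decoder returns 1 if two records intersect, and 0 otherwise. When addresses are distinct, at most $8NK^4$ pairs receive score 1.

Count ordered triples $(z,i,j)$ whose three values of $\kappa$ lie in $[K,2K]$, such that $zi,zj\in E(H)$ and $ij\in M$. Restrict to triples whose positions are pairwise within $(c\nu/N)^{1/d}$. By (W) and (L), the expected count is at least $cNK^{-6}$.

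Each triple is a triangle of $G$, so at most $3\sum_{v\in F}g_v^2$ of them meet $F$. By Proposition 5.2, these account for at most half of the expectation if $K_1$ is large. In the remaining triples, all three nodes have addresses and $G$-degree at most $4K^2$. Each missing link belongs to at most $8K^2$ such triples.

Let $Y$ count the missing links with two low ends and a common addressed neighbor of degree at most $4K^2$. We have shown that
$$\mathbb EY\ge cNK^{-8},\qquad Y\le8NK^4.$$
Let $\mathcal E$ be the event that addresses are distinct and $|E(G)|\le C_1NK^{12}$. Its complement has probability at most $1/N+C/(C_1K^{12})$. For a large constant $C_1$, this gives
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge cNK^{-8}.\tag{5}$$
By (1) and Jensen's inequality,
$$\mathbb E\,\mathrm{AP}\ge\frac{(\mathbb E[Y\mathbf 1_{\mathcal E}])^2}{16C_1N^2K^{16}}\ge cK^{-32}.$$
Since $\log\Lambda\le C\log\lambda$, we have $\log K\le C+C\sigma^{t-t_*}$. ∎

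**Proof of Proposition 6.1.** In the preceding proof, take $b=0$ and $r$ large enough that $K=K_1$. Every link counted by $Y$ has RA score at least $1/(4K_1^2)$. On the other hand,
$$\sum_{\{i,j\}}\mathrm{RA}(i,j)=\sum_{z:\,k_z\ge1}\frac{k_z-1}{2}\le|E(H)|.$$
At most $4K_1^2|E(H)|$ pairs therefore reach that score. Apply (1), (5) and Jensen's inequality. ∎

## Appendix F. Proof of Theorem 6.2

Assume $\nu\ge K_0$. Apply Proposition 5.2 with $K=\nu$ and the least $r\ge0$ satisfying $2\sigma^r\log\Lambda\le\log\nu$. Then $r\le t_*+C$.

Let $U$ be the set of nodes without a level at most $r$. Every node has $\kappa_v\ge\nu$, and $\mathbb P(\kappa_v>\kappa_{\max})=o(1)$. Hence, for some $c_0>0$,
$$\mathbb E|U|/N\le e^{-c_0\log^2\nu}+o(1).$$

**The network.** After $r+4$ layers, each addressed node holds a record consisting of its address, its degree, and the addresses of its addressed neighbors. For $l$ further layers, nodes take the union of their own and their neighbors' sets of records, while keeping their own address. A node enters a failure state if it has no address, sees a failed neighbor, or collects more than $\Delta$ records.

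Suppose that all addresses are distinct. If $i$ and $j$ have not failed, their embeddings determine the marked subgraph on $B_l^H(i)\cup B_l^H(j)$ and its degree annotations. The decoder returns $S(i,j)$ in this case, and $-\infty$ if either node has failed.

**Few nodes fail.** Put $D=e^{(c_0/2)\log^2\nu}$, so that $D\le\Delta$ for large $N$. Every failed node belongs to
$$X=\{v:|B_{2l}^G(v)|>D\ \text{ or }\ B_l^H(v)\cap U\ne\varnothing\}.$$
Suppose $|B_{2l}^G(v)|\le D$ and $u\in B_l^H(v)\cap U$. Then $v\in B_l^G(u)$, and this ball has at most $D$ nodes. Each $u\in U$ thus accounts for at most $D$ such nodes $v$. By Lemma 4.1, for large $\nu$,
$$\frac{\mathbb E|X|}{N}\le C\nu D^{-c\sigma^{2l}}+\frac{D\,\mathbb E|U|}{N}\le e^{-c\log^2\nu}+o(1).$$
Let $a$ count the missing links with a failed end. Lemma A.1(c) gives
$$\mathbb Ea\le\nu N\big(e^{-c\log^2\nu}+o(1)\big).$$

**Little precision is lost.** List the missing links by decreasing value of $S$. Suppose that the $j$th link has no failed end. Its precision term under $S$ has the form $J/P$ with $P\ge J\ge j$. Under the decoder, the term is at least $(J-a)/P$, so it falls by at most $\min(1,a/j)$. The total loss in average precision is therefore at most
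$$\frac am+\frac1m\sum_{j=1}^m\min(1,a/j)\le3\sqrt{a/m}.$$
Lemma A.1(d), Proposition 5.2(1) and Jensen's inequality complete the proof. ∎

## Appendix G. Proof of Corollary 6.3

Part 1 is Theorem 4.2. For Part 2, by Theorem 6.2 it suffices to give a 1-local index whose expected precision is close to 1 for large $\nu$. We take $N\to\infty$ first and then $\nu\to\infty$.

Put $\mu=4\alpha(1-q)/(\pi\sigma)$. By (2) and (U), a node of weight $w\le N^{1/4}$ has mean $H$-degree $(1+o(1))\mu\nu w$, uniformly in $w$. Fix a large $W$.

Consider nodes of bounded weights $w_i,w_j$ at bounded scaled angle $\xi$. By (2), their number of common $H$-neighbors of weight at most $W$ is binomial with mean $\nu\varphi(w_i,w_j,\xi)+o(1)$, where
$$\varphi(w_i,w_j,\xi)=\frac{2\alpha(1-q)^2}{\pi}\int_1^W\big|[-w_iw,w_iw]\cap[\xi-w_jw,\xi+w_jw]\big|\,w^{-2\alpha-1}\,dw.$$
The function $\varphi$ is continuous, and is non-increasing in $\xi$.

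If $w_j\le w_i<W$, it is positive and strictly decreasing near $\xi=w_iw_j$. Indeed, the overlap is positive and strictly decreasing when $(w_i-w_j)w<\xi<(w_i+w_j)w$, and this holds for $w$ near $w_j$.

**The index.** Let $\hat w_v=\max\{1,k_v/(\mu\nu)\}$. Give a pair score 1 if $\hat w_i,\hat w_j\le W/2$ and
$$\#\{z:z\sim i,\ z\sim j,\ \hat w_z\le W\}\ge\nu\,\varphi(\hat w_i,\hat w_j,\hat w_i\hat w_j).$$
Give all other pairs score 0. This index is 1-local.

**Nearby pairs.** Consider pairs with weights at most $2W$ and $\xi\le9W^2$. Their expected number is $O_W(\nu N)$. For fixed coordinates, the law of large numbers gives $\hat w_i\to w_i$ and $\hat w_j\to w_j$.

The expected number of common neighbors $z$ for which $\hat w_z\le W$ and $w_z\le W$ disagree is $o(\nu)$, by the same law and dominated convergence using (U). So the displayed count, divided by $\nu$, converges in probability to $\varphi(w_i,w_j,\xi)$.

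Outside a null set of coordinates, the score consequently agrees with
$$\mathbf 1\{\xi<w_iw_j,\ \max(w_i,w_j)<W/2\}$$
with probability tending to 1. Bounded convergence shows that the expected number of disagreements is $o(\nu N)$.

**Other pairs.** Any other pair with score 1 is joined by a path $izj$ whose nodes have $H$-degree at most $\mu W\nu$. At least one of them has weight above $2W$, since otherwise (2) would give $\xi\le9W^2$.

By Chernoff's bound, the expected number of nodes with such a weight and degree is at most $Ne^{-c\nu}+o(N)$. Each lies on $O_W(\nu^2)$ of these paths. These pairs contribute $o(\nu N)$ false positives.

Finally, (U) and (W) bound the expected number of missing links with an end of weight at least $W/2$ by $C\nu NW^{-\sigma}$.

For a score in $\{0,1\}$ with $f_+$ false positives and $f_-$ false negatives, $\mathrm{AP}\ge1-(f_++f_-)/m$. Lemma A.1(d) therefore gives
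$$\liminf_{\nu\to\infty}\liminf_{N\to\infty}\mathbb E\,\mathrm{AP}\ge1-CW^{-\sigma}.$$
Choose $W$ large and apply Theorem 6.2 with $l=1$. ∎
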